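# Ordinal Maximin Shares with Matching-Induced Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a graph are to be divided among $n$ agents. Each agent has her own edge weights and values a bundle by the best matching inside it. It is known that no positive fraction of the maximin share (MMS) can be guaranteed in this model. We ask for which $d$ every agent can receive her *full* 1-out-of-$d$ maximin share. For all sufficiently large $n$, we show that $d=n+O(n^{0.99})$ suffices on every graph, and we find such an allocation in expected polynomial time. In particular, all but $o(n)$ agents can receive their exact MMS. Conversely, $d=n+\Omega(\sqrt n)$ is necessary even for two types of agents on a path, whereas $n+O(\log^2 n)$ is known to suffice for additive utilities. For any fixed number of types the exponent $1/2$ is correct: $d=n+O(\sqrt{n\log n})$ suffices.

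## 1 Introduction

Some resources are useful only in pairs. A manager who receives a group of employees may have to form two-person teams, and managers may disagree about who works well with whom. Chen et al. [2022] modelled this by *matching-induced utilities*: the items are the vertices of a graph, and a bundle is worth the weight of a maximum matching in the subgraph it induces.

For heterogeneous agents, they found that the *maximin share* (MMS) of Budish [2011] admits no approximation at all. Their two-agent example extends to every $n\ge2$. On a cycle with $2n$ vertices, let some agents value only the odd edges and the others only the even edges. Everyone has a positive MMS, but every allocation leaves someone with nothing. Their positive MMS results therefore concern identical agents.

In this example, only one agent has to suffer. How many agents must be denied their share in the worst case? How many extra parts must the agents use in defining their shares before everyone can be satisfied? The second question concerns the *ordinal* relaxation of MMS, in which an agent divides the items into $d\ge n$ parts and receives the worst. To our knowledge, neither question has been studied for matching-induced utilities.

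### 1.1 A Summary of Results

Let $d(n)$ be the least $d$ for which every instance with $n$ agents has a 1-out-of-$d$ MMS allocation. For all sufficiently large $n$, we prove
$$n+\frac{\sqrt n}{200}\;<\;d(n)\;\le\; n+\lceil 18\,n^{0.99}\rceil .$$

We first consider agents with few distinct weight functions, or *types*. The lower bound holds for two types on a path, where more than $\sqrt n/200$ agents may have to fall below their MMS (Theorem 3.1). For a fixed number of types and arbitrary graphs, this is tight up to a factor $O(\sqrt{\log n})$ (Theorem 3.3).

We then prove the upper bound, with no restriction on the graph, the nonnegative weights or the number of types (Theorem 4.1). The algorithm is randomized, always correct, and runs in expected polynomial time. It follows that any prescribed $n-\lceil18n^{0.99}\rceil$ agents can receive their exact MMS. The result is asymptotic: we have not optimized the exponent, and the required $n$ is very large.

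### 1.2 Related Works

Our problem contains two well-studied problems as special cases.

*Ordinal Maximin Shares.* A graph of disjoint edges gives additive utilities. Here Hosseini et al. [2022] obtained $d=\lfloor 3n/2\rfloor$, Akrami et al. [2024] obtained $4\lceil n/3\rceil$, Ezra and Garbuz [2026] obtained $n+O(\sqrt{n\log n})$, and Feige and Grinberg [2026] obtained $n+O(\log^2n)$. The last two proofs reduce to instances in which all agents rank the items alike. That reduction is unavailable when agents pair the items differently, and Theorem 3.1 shows that a polylogarithmic bound is then false. For binary preferences over complementary pairs, Pyne et al. [2026] guarantee each agent $(\mathsf{MMS}_i-2)/(3+1/n)$.

*Rainbow Matchings.* Suppose each agent gives weight 1 to a matching of size $d$ and weight 0 to all other edges. We must then choose disjoint edges, one from each matching. Aharoni and Berger [2009] conjectured that $d=n+1$ suffices in bipartite graphs, and Gao et al. [2021] conjectured $n+2$ in general. Pokrovskiy [2018] proved $n+o(n)$ for bipartite graphs, and Munhá Correia et al. [2023] proved $n+20n^{15/16}$ for all graphs and large $n$.

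Theorem 4.1 is a common extension of the $n+o(n)$ theorems in these two lines of work, with a weaker error term than either. We borrow techniques from both and credit them where they are used.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph. Each of $n$ agents has weights $w_i:E\to\mathbb R_{\ge0}$, and $u_i(X)$ is the maximum $w_i$-weight of a matching in $G[X]$. In statements about running time, weights are integers written in binary. Let $\Pi_d(V)$ be the set of partitions of $V$ into $d$ possibly empty parts, and put
$$\mathsf{MMS}_i^d=\max_{(Y_1,\dots,Y_d)\in\Pi_d(V)}\ \min_j u_i(Y_j).$$
This is nonincreasing in $d$. The usual maximin share is $\mathsf{MMS}_i^n$.

**Definition 2.1.** An allocation $(X_1,\dots,X_n)\in\Pi_n(V)$ is *1-out-of-$d$ MMS* if $u_i(X_i)\ge \mathsf{MMS}_i^d$ for every $i$.

Utilities are monotone, so it suffices to hand out vertex-disjoint edges and allocate the remaining vertices arbitrarily.

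For $z\in\mathbb R_{\ge0}^E$ and $F\subseteq E$, write $z(F)=\sum_{e\in F}z_e$. The *load* of a vertex is $z(v)=\sum_{e\ni v}z_e$. Let $\mathcal P$ be the convex hull of the indicator vectors of matchings. By Edmonds [1965], $z\in\mathcal P$ if and only if all loads are at most 1 and $z(E[U])\le(|U|-1)/2$ for every $U\subseteq V$ of odd size. A rational point of $\mathcal P$ can be written as a convex combination of matchings in polynomial time [Grötschel et al., 1988].

## 3 Few Types of Agents

### 3.1 Two Types

**Theorem 3.1.** *For all sufficiently large $n$, each of the following occurs in some instance with $n$ agents of two types on a path.*

1. *There is no 1-out-of-$(n+\lfloor\sqrt n/200\rfloor)$ MMS allocation.*
2. *Every allocation leaves more than $\sqrt n/200$ agents below their MMS.*

An allocation that wastes few vertices can switch between the two types only rarely along the path. We choose weights so that each stretch of the path is useful only together with three other stretches. If these dependencies form an expander, the two types cannot be separated.

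**Lemma 3.2.** *For all sufficiently large $d$, there are a path and two weight functions with the following property. If $0\le s\le\sqrt d/200$ and there are $d-s$ agents, at most $\lceil d/2\rceil$ of each type, then no 1-out-of-$d$ MMS allocation exists.*

*Proof.* Let $\nu$ be the even integer in $[\sqrt d,\sqrt d+2)$. By Bollobás [1988], for all large even $\nu$ there is a cubic graph $H$ on $\nu$ nodes in which every set $A$ of at most $\nu/2$ nodes has at least $|A|/6$ leaving edges. Number its edges $1,\dots,m$, where $m=3\nu/2$. Write $d=b_1+\dots+b_m$ with $b_j\in\{b,b+1\}$, where $b=\lfloor d/m\rfloor=(2/3+o(1))\sqrt d$.

The path is $v_0v_1\cdots v_{4d}$. For $1\le p\le 2d$, *slot* $p$ consists of the type-1 edge $v_{2p-2}v_{2p-1}$ and the type-2 edge $v_{2p-1}v_{2p}$. Every slot has a weight. Each type assigns this weight to its own edge of the slot and 0 to the other edge.

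Divide the slots into consecutive *segments*, one per node of $H$. The segment of a node contains $b_j$ slots for each incident edge $j$. These slots have weight $4m+j$ at one end of $j$ and weight $4m-j$ at the other. Pairing them shows that $\mathsf{MMS}^d\ge8m$ for both types.

Suppose every agent receives a matching of weight at least $8m$, consisting of edges of her type. Each slot is used at most once, and each agent uses at least two slots. So the number $U$ of unused slots is at most $2s$. Call a slot *regular* if it is used by an agent who uses exactly two slots. Since $k\le3(k-2)$ for $k\ge3$, at most $U+3(2s-U)\le6s$ slots are not regular.

Call a segment *pure* if all its slots are used by the same type. Type 2 cannot use slot $p$ while type 1 uses slot $p+1$. Hence each of the at most $U+1$ maximal runs of used slots changes type at most once. It follows that at most $2U+1\le4s+1$ segments are not pure.

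Each type uses at least $d-1-2s$ slots, and a segment has at most $(2+o(1))\sqrt d$ slots. So the sets $P_1,P_2$ of pure segments of the two types both have size at least $0.45\sqrt d$. At least $0.075\sqrt d$ edges of $H$ leave the smaller set, and at most $3(4s+1)\le0.06\sqrt d+3$ of them end in segments that are not pure. Thus some edge $j^*$ joins $P_1$ to $P_2$.

For $1\le j\le m+1$, let $\Delta_t(j)$ be the number of regular slots used by type $t$ with weight at least $4m+j$, minus the number with weight at most $4m-j$. An agent with exactly two slots, one of the second kind, must have one of the first kind. So $\Delta_t(j)\ge0$. The two kinds are equally numerous among all slots, so $\Delta_1(j)+\Delta_2(j)\le6s$. Therefore
$$|\Delta_1(j^*)-\Delta_1(j^*+1)|\le6s .$$
But type 1 uses all the slots of one of the weights $4m\pm j^*$ and none of the other. So the left side is at least $b-6s$. This gives $b\le12s\le0.06\sqrt d$, a contradiction. ∎

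*Proof of Theorem 3.1.* Split the agents evenly between the types. For part 1, apply Lemma 3.2 with $s=\lfloor\sqrt n/200\rfloor$ and $d=n+s$. For part 2, apply it with $d=n$ to the agents who receive their MMS. ∎

### 3.2 A Fixed Number of Types

**Theorem 3.3.** *For every fixed $k$, every instance with $n\ge2$ agents of $k$ types has a 1-out-of-$d$ MMS allocation with $d=n+O_k(\sqrt{n\log n})$.*

We may assume that $n$ is large in terms of $k$, since Lemma 4.7 below gives $d(n)\le4n$ for all $n$. Let $n\le d\le2n$, and put
$$K=\lceil\sqrt{n/\log n}\,\rceil,\qquad \varepsilon=1/K,\qquad q=\lceil\log_{1+\varepsilon}(K+1)\rceil .$$
Both $\varepsilon d$ and $q$ are $O(\sqrt{n\log n})$.

Type $t$ has a matching $M_t$ containing $d$ disjoint *parts*, each of weight at least $\mathsf{MMS}_t^d$. We use grouping in the manner of Karmarkar and Karp [1982] and Ezra and Garbuz [2026]. Sort $M_t$ by nonincreasing weight and cut it into *blocks* $I_1,\dots,I_q$ of sizes $|I_j|=\lceil\varepsilon d(1+\varepsilon)^{j-1}\rceil$, followed by a *tail* $T$. If $M_t$ is too short, pad it with isolated dummy edges of weight 0. The choice of $q$ and the inequality $\varepsilon^2d\ge1$ give
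$$\sum_j|I_j|\ge Kd,\qquad |I_j|\le(1+2\varepsilon)|I_{j-1}| .$$
Call $A\subseteq M_t$ an *$a$-portion* if $|A\cap I_j|\ge a|I_j|$ for all $j$ and $w_t(A\cap T)\ge a\,w_t(T)$. We need two lemmas.

**Lemma 3.4.** *An $a$-portion of $M_t$ contains at least $ad-O(\varepsilon d+q)$ disjoint sets of weight at least $\mathsf{MMS}_t^d$.*

*Proof.* Let $A$ be the portion and put $a'=(1-3\varepsilon)a$. Give each part $C$ avoiding $I_1$ a variable $\lambda_C\in[0,1]$. Maximize $\sum\lambda_C$ subject to
$$\sum\lambda_C|C\cap I_j|\le a'|I_j|\ \ (2\le j\le q),\qquad \sum\lambda_Cw_t(C\cap T)\le a'w_t(T),\qquad\sum\lambda_C\le a'd .$$
The point $\lambda\equiv a'$ is feasible, and an optimal vertex has at most $q+1$ fractional coordinates. Select the parts with $\lambda_C=1$. There are at least $a'(d-|I_1|)-q-1$ of them.

Replace their edges in $I_j$ by distinct edges of $A\cap I_{j-1}$, which are at least as heavy. This uses at most $a'|I_j|\le(1-\varepsilon)a|I_{j-1}|$ edges. So at least $\varepsilon aKd=ad$ block edges of $A$ remain, and we give one of them to each selected part as a spare.

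Finally, take the selected parts in turn. Replace $C\cap T$ by unused edges of $A\cap T$, stopping just before their weight would exceed $w_t(C\cap T)$. By the tail constraint, the supply cannot run out while a part is still short. So each shortfall is at most the weight of one tail edge, and the spare covers it. ∎

**Lemma 3.5.** *Let $a_1,\dots,a_k>0$ sum to 1. There are $a_t$-portions $A_t\subseteq M_t$ that become pairwise vertex-disjoint after $O(k^2q)$ edges are deleted.*

*Proof.* We use a theorem of Stromquist and Woodall [1985]: for $p$ nonatomic probability measures on an interval and any $\alpha\in[0,1]$, some union of at most $p$ subintervals has measure $\alpha$ in all of them.

Treat edges of different types as distinct copies. We construct inductively $a_l/(a_1+\dots+a_t)$-portions $A_l$ for $l\le t$, with some edges *marked*, so that the unmarked edges form a matching $R$. Start with $A_1=M_1$.

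To add type $t+1$, lay out the edges of the multigraph $R\sqcup M_{t+1}$ as consecutive unit intervals, following its paths and cycles one at a time. Each block defines a measure on these intervals by counting its edges, and each tail defines one by weight. Ignoring zero measures, we obtain a union $Y$ of at most $k(q+1)$ intervals carrying a fraction $\alpha=a_{t+1}/(a_1+\dots+a_{t+1})$ of each measure.

Let $A_{t+1}$ consist of the edges of $M_{t+1}$ that meet $Y$. Remove from the earlier portions the edges of $R$ that lie inside $Y$. All portions now have the required fractions.

Suppose a retained edge of $R$ shares a vertex with an edge of $A_{t+1}$. Either they are consecutive and their union contains an endpoint of $Y$, or they are the first and last edges of a cycle whose stretch contains such an endpoint. So there are $O(kq)$ conflicts, and we mark one edge of each. At the end, delete all marked edges. ∎

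*Proof of Theorem 3.3.* Let $n_t$ agents have type $t$. Put $d=n+s$ and $a_t=(n_t+s/k)/d$. By the two lemmas, type $t$ obtains at least $n_t+s/k-O(\varepsilon d+k^2q)$ acceptable sets containing no deleted edge, and all these sets are vertex-disjoint. This number is at least $n_t$ for a suitable $s=O(k^3\sqrt{n\log n})$. ∎

## 4 General Heterogeneous Agents

**Theorem 4.1.** *For all sufficiently large $n$, every instance with $n$ agents has a 1-out-of-$d$ MMS allocation for $d=n+\lceil18n^{0.99}\rceil$. Algorithm 1 finds one in expected polynomial time.*

A first attempt is to let every agent draw a random part of her own partition. Each vertex is then claimed less than once in expectation, but collisions remain frequent. So we replace the edges of the chosen part by flexible demands. A *request* is a vector $z\in\mathbb R^E_{\ge0}$ with $z(E)=1$, and it is *served* by any edge of its support. We show that well-spread requests can almost all be served by vertex-disjoint edges. The few agents left unsatisfied are then compensated from a random reserve of vertices, following the sampling trick of Munhá Correia et al. [2023].

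Throughout this section $n$ is large, and
$$K=\lceil n^{0.01}\rceil,\qquad\varepsilon=1/K,\qquad D=(1+16\varepsilon)n .$$
Note that $d>(1+\varepsilon)D$.

### 4.1 From Shares to Requests

Fix an agent and omit her index. A *plan* with target $\tau>0$ consists of a point $x\in\mathcal P$ and an explicitly given random set $C\subseteq E$ such that $w(C)\ge\tau$ always and $\Pr[e\in C]\le x_e/D$ for every $e$.

If $\mathsf{MMS}^d>0$, a plan with this target exists. Take maximum matchings in the $d$ parts of an optimal partition, let $x$ indicate their union, and let $C$ be a uniformly random one of them. This suffices for the existence statement, also with real weights. For the algorithm, we use approximate separation as in Karmarkar and Karp [1982].

**Lemma 4.2.** *In polynomial time we can find an integer $\tau\ge\mathsf{MMS}^d$ and, if $\tau>0$, a plan with target $\tau$.*

*Proof.* For an integer $1\le\tau\le w(E)$, run the ellipsoid method on the system
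$$p\in\mathbb R_{\ge0}^E,\qquad p(M)\le D\ \text{ for all matchings }M,\qquad p(C)\ge1\ \text{ whenever }w(C)\ge\tau .$$
Separate the matching constraints exactly. For the last family, the approximation scheme for minimum knapsack [Kellerer et al., 2004] finds a set $C$ with $w(C)\ge\tau$ whose price is within a factor $1+\varepsilon$ of the minimum. Use it as a cut if $p(C)<1$.

If some $p\ge0$ passes both tests, declare failure. Then every set of weight at least $\tau$ has price at least $1/(1+\varepsilon)$. Since $d/(1+\varepsilon)>D$, no matching contains $d$ disjoint such sets, and so $\mathsf{MMS}^d<\tau$.

Otherwise we obtain an infeasible subsystem of polynomial size. By Farkas' lemma, we can compute $\lambda,\mu\ge0$ with $\sum\lambda_C\mathbf 1_C\le\sum\mu_M\mathbf 1_M$ and $\sum\lambda_C>D\sum\mu_M$. Here $\mu\neq0$, as the sets $C$ are nonempty. Let $x=\sum\mu_M\mathbf 1_M/\sum\mu_M$, and draw $C$ with probability proportional to $\lambda_C$. This is a plan.

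Regard $0$ as a success and $w(E)+1$ as a failure. Binary search finds a success $\tau$ such that $\tau+1$ fails, so $\tau\ge\mathsf{MMS}^d$. ∎

Agents with target 0 need nothing. For the others, replace $w(e)$ by $\min\{w(e)/\tau,1\}$. Then $w(C)\ge1$ always, and a matching of new weight at least 1 satisfies the agent. Also $\sum_ew(e)x_e\ge D\,\mathbb E\,w(C)\ge n$, so
$$\text{the agent has a matching of weight at least }n\text{ with all edge weights at most }1.\tag{1}$$

The next construction is close to the head, tail and buffer construction of Ezra and Garbuz [2026].

**Lemma 4.3.** *From a plan $(x,C)$ we can sample, in expected polynomial time, a list of requests with nonnegative penalties. Writing $Z$ for the sum of the requests, the list has the following properties.*

1. *For every vertex $v$, each request $z$ has $z(v)\le2K/n$, and $Z(v)\le2K^3/n$.*
2. *$\mathbb EZ\le(1-10\varepsilon)x/n$, and the expected total penalty is $O(K)$.*
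3. *If vertex-disjoint edges serve all requests except some of total penalty less than 1, these edges have total weight at least 1.*

*Proof.* Lay out the edges along $[0,x(E))$ by nonincreasing weight, giving $e$ an interval of length $x_e$. A subinterval $I$ defines a request $z_I$, whose $e$-coordinate is the fraction of $I$ occupied by $e$. Thus $z_I(v)\le1/|I|$.

Call $[0,KD)$ the *head*, and divide it into blocks $I_1,I_2,\dots$ of length $\varepsilon D$. The possibly empty *tail* is $[KD,x(E))$. Let $W$ be the integral of the weight over the tail.

Sample $C$ and represent each of its edges by a uniform point of its interval. The resulting points have intensity at most $1/D$. Let $\sigma$ be the total weight of the points in the tail, so that $\mathbb E\sigma\le W/D$. Resample until $I_1$ contains no point, the head contains at most $K^2$ points, and $\sigma\le KW/D$. By Markov's inequality, each condition fails with probability at most $\varepsilon$. So conditioning increases nonnegative expectations by a factor of at most $1/(1-3\varepsilon)$.

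Issue the following requests.

- For each point in a block $I_j$, request $z_{I_{j-1}}$ with penalty 1.
- If $\sigma>0$, request $z_{[0,KD)}$ with penalty 1. Let $\omega_0$ be the least weight in its support.
- If $\sigma>0$, also cut the tail into intervals $J_1,J_2,\dots$ of length $\ell=W/((1+\varepsilon)\sigma)$, discarding an incomplete last interval. Request each $z_{J_l}$ with penalty $\omega_l/(\varepsilon\sigma)$, where $\omega_l$ is the least weight in its support.

Since the weights are nonincreasing,
$$\sum_{l\ge1}\omega_l\le W/\ell=(1+\varepsilon)\sigma\le\sum_{l\ge0}\omega_l .$$
The first inequality bounds the penalty of the tail requests by $K+1$. The head has $O(K)$ points in expectation, so the expected total penalty is $O(K)$.

If the unserved penalty is below 1, every head point is replaced by an edge at least as heavy. By the second inequality, the other requests yield at least $(1+\varepsilon)\sigma-\varepsilon\sigma=\sigma$. The total is at least $w(C)\ge1$, which proves part 3.

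We have $\ell\ge\varepsilon D/2$, and there are at most $K^2$ head points. This gives part 1. Finally, view each $z_I$ as density $1/|I|$ on $I$. The expected total density is at most $\frac1D(\frac1{1-3\varepsilon}+\varepsilon)$ on the head and $\frac1D\cdot\frac{1+\varepsilon}{1-3\varepsilon}$ on the tail. Both are at most $(1+5\varepsilon)/D\le(1-10\varepsilon)/n$. ∎

### 4.2 Serving the Requests

In this subsection, $L$ is a sufficiently large integer and $\gamma=1/L$.

**Lemma 4.4.** *Let the requests $z_r$ have penalties $c_r\ge0$. Suppose that $z_r(v)\le\gamma^{28}$ for all $r,v$, and that $x=\sum_rz_r\in\mathcal P$. In expected polynomial time we can serve some of the requests by vertex-disjoint edges, so that the expected unserved penalty is $O(\gamma)\sum_rc_r$.*

We first commit to a random matching of popular edges. What remains is a hypergraph matching problem with small pair loads. Each stage needs one lemma. The first is a form of the swap rounding of Chekuri et al. [2011].

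**Lemma 4.5.** *Given $x\in\mathcal P$, we can sample a matching $R$ by polynomially many random choices so that the martingale $X^t=\mathbb E[\mathbf 1_R\mid\text{first }t\text{ choices}]$ starts at $(1-\gamma)x$ and changes in at most $6L$ coordinates at each step.*

*Proof.* Write $x=\sum_j\alpha_j\mathbf 1_{N_j}$ as a convex combination of matchings with $\alpha_j>0$. Put $A_j=\alpha_1+\dots+\alpha_j$ and $R_0=\emptyset$.

In phase $j$, follow each path or cycle of $R_{j-1}\sqcup N_j$ and divide its $N_j$-edges into consecutive groups of $L$, the last possibly smaller. For each group, one random choice deletes at most one edge, each with probability $\gamma$. Every full group loses an edge, so each remaining component has at most $6L$ edges. For each such component, one random choice keeps its $N_j$-edges with probability $\alpha_j/A_j$, and its $R_{j-1}$-edges otherwise. The kept edges form a matching $R_j$. Let $R$ be the last of these matchings.

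We have $\mathbb E[A_j\mathbf 1_{R_j}\mid R_{j-1}]=A_{j-1}\mathbf 1_{R_{j-1}}+(1-\gamma)\alpha_j\mathbf 1_{N_j}$. So after phase $j$ the martingale equals $A_j\mathbf 1_{R_j}+(1-\gamma)\sum_{l>j}\alpha_l\mathbf 1_{N_l}$. Within phase $j$, a choice changes the conditional probability of entering $R_j$ only for edges of its own group or component. ∎

We will use locality as follows. Suppose the increments $\Delta^t$ of a vector martingale with final value $Y$ have at most $s$ nonzero coordinates. By Cauchy–Schwarz and orthogonality of increments, every real vector $a$ satisfies
$$\mathbb E\sum_t\Big(\sum_ua_u|\Delta_u^t|\Big)^2\le s\sum_ua_u^2\operatorname{Var}Y_u .\tag{2}$$

The second lemma is of Frankl–Rödl–Pippenger type (see Kahn [1996]). Its proof adapts the online rounding of Blikstad et al. [2024].

**Lemma 4.6.** *Let the hyperedges $h_1,\dots,h_T$ have size 2 or 3 and weights $y_t\ge0$. Suppose the total weight is at most 1 through each node and at most $\gamma^{13}$ through each pair of nodes. In expected polynomial time we can sample a matching that contains each $h_t$ with probability at least $(1-O(\gamma))y_t$.*

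*Proof.* Scale $y$ by $1-3\gamma$. Each node $a$ carries a number $W_a$, initially 1, and is *frozen* once $W_a>1/(2\gamma)$. Write $W(A)=\prod_{a\in A}W_a$, with a superscript $t$ for the value after step $t$.

At step $t$, put $p_t=0$ if $h_t$ contains a frozen node. Otherwise put $p_t=y_t\gamma\lfloor W^{t-1}(h_t)/\gamma\rfloor$; the rounding keeps bit lengths polynomial. With probability $p_t$, take $h_t$ and set $W_a=0$ for $a\in h_t$. Otherwise divide these $W_a$ by $1-p_t$.

Since $y_t\le\gamma^{13}$, we always have $p_t\le1/2$, $W_a\le1/\gamma$ and $p_t\le\gamma^{-3}y_t$. The hyperedges taken are disjoint. If $|A\cap h_t|=j\ge1$, then
$$\mathbb E[W^t(A)\mid\text{past}]=W^{t-1}(A)(1-p_t)^{1-j}.\tag{3}$$
In particular, $\mathbb EW^t(A)\ge1$ for all $A$ and $t$.

Fix a node $a$ and define
$$\Lambda^t=\sum_{s:\,a\in h_s}y_s\,W^{\min(t,s-1)}(h_s\setminus\{a\}).$$
Then $\Lambda^0\le1-3\gamma$. As long as $a$ stays uncovered, a step $s$ with $a\in h_s$ decreases $1/W_a$ by at most $y_sW^{s-1}(h_s\setminus\{a\})$. So if $a$ ever freezes, then $\Lambda^T>1-2\gamma$.

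Let $b_t$ be the total weight of the hyperedges $h_s\ni a$ for which $h_s\setminus\{a\}$ meets $h_t$. Then $b_t\le3\gamma^{13}$ and $\sum_ty_tb_t\le2$. Step $t$ changes $\Lambda$ by at most $b_t\gamma^{-2}$ if $h_t$ is taken, and by at most $2p_tb_t\gamma^{-2}$ otherwise. So the martingale part of $\Lambda$ has variance at most $\sum_t3b_t^2y_t\gamma^{-7}\le18\gamma^6$.

By (3), term $s$ has drift at step $t$ only if $h_s\setminus\{a\}$ is a pair inside $h_t$. That drift is at most $2y_sy_t\gamma^{-5}$, so the total drift is at most $2\gamma^8\le\gamma/2$. By Chebyshev's inequality, $a$ freezes with probability at most $72\gamma^4$. Hence
$$\mathbb Ep_t\ge y_t\big(\mathbb EW^{t-1}(h_t)-\gamma-\gamma^{-3}\cdot3\cdot72\gamma^4\big)\ge(1-217\gamma)y_t .\qquad∎$$

*Proof of Lemma 4.4.* Call an edge *heavy* if $x_e\ge\gamma^{15}$ and *light* otherwise. Obtain $R$ by applying Lemma 4.5 to the restriction of $x$ to heavy edges. Independently, put each vertex in a set $Q$ with probability $\gamma$. Let $R'$ consist of the edges of $R$ that avoid $Q$.

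Form a hypergraph whose nodes are the requests, the edges of $R'$, and the vertices not covered by $R'$. Whenever $z_{r,e}>0$, include the hyperedge $\{r,e\}$ if $e\in R'$, and the hyperedge $\{r,u,v\}$ if $e=uv$ is light with both ends uncovered. A matching of this hypergraph serves requests by vertex-disjoint edges.

By linear programming, maximize $\sum_rc_r\sum_e y_{r,e}$ over the hyperedge weights $y$ allowed by Lemma 4.6, and round the optimum by that lemma. It remains to exhibit a feasible $y$ with $\mathbb E\sum_ey_{r,e}\ge1-O(\gamma)$ for every $r$. The algorithm does not need to know this $y$.

Let $F_v$ indicate that $R$ does not cover $v$, and put $f_v=\mathbb EF_v$. Then $f_v\ge\gamma$, and $f_v$ is at least the load of light edges at $v$ under $x$. The martingale $F^t_v=1-X^t(v)$ has increments $\Delta^t$ with at most $12L$ nonzero coordinates. Define
$$B_{uv}=\mathbb E\sum_t|\Delta_u^t\Delta_v^t| .$$
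The matrix $B$ is positive semidefinite with diagonal at most 1, and by (2) its norm is at most $12L$. Hence $\sum_vB_{uv}^2=(B^2)_{uu}\le12L$.

Call a light edge $uv$ *exceptional* if $B_{uv}>\gamma^3$ and *ordinary* otherwise. Each vertex meets at most $12\gamma^{-7}$ exceptional edges. Start with $y_{r,e}=z_{r,e}m_e$, where for $e=uv$,
$$m_e=\begin{cases}\mathbf 1[e\in R']/x_e& e\text{ heavy},\\ F_uF_v/(f_uf_v)& e\text{ ordinary},\\ \mathbf 1[u,v\in Q]/\gamma^2& e\text{ exceptional}.\end{cases}$$
These weights are supported on hyperedges.

*Request loads.* We show that $\mathbb E|\sum_ez_{r,e}(m_e-1)|=O(\gamma)$, treating each kind of edge separately.

Over heavy edges, $\sum z_{r,e}\mathbf 1[e\in R]/x_e$ has mean $(1-\gamma)\sum z_{r,e}$. By (2), its variance is at most $6L\sum z_{r,e}^2/x_e\le6\gamma^{12}$. Passing to $R'$ loses at most $2\gamma$ in expectation.

Over exceptional edges, the sum has mean zero. Its variance is at most $2\gamma^{24}$, because disjoint edges contribute independently.

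Over ordinary edges, put $a_{uv}=z_{r,uv}/(f_uf_v)$, with $a_{uv}=0$ for other pairs. Then
$$\sum_{uv}a_{uv}(F_uF_v-f_uf_v)=\sum_t\sum_u\Delta_u^t\sum_va_{uv}F_v^{t-1}+\sum_t\sum_{uv}a_{uv}\Delta_u^t\Delta_v^t .$$
The first term is a sum of martingale differences. By (2), its second moment is at most $12L\sum_u(\gamma^{-2}z_r(u))^2\le24\gamma^{23}$. The second term has expected absolute value at most $\sum_{uv}a_{uv}B_{uv}\le\gamma$.

*Other node loads.* An edge of $R'$ has load exactly 1. At a vertex $u$, exceptional edges contribute at most $12\gamma^{-7}\gamma^{15}\gamma^{-2}\le\gamma$. Ordinary edges contribute at most $\sum_vx_{uv}F_v/(f_uf_v)$, summed over the ordinary edges $uv$. This sum has mean at most 1 and, by (2), variance at most $12\gamma^{10}$. So it exceeds $1+\gamma$ with probability at most $12\gamma^8$. When it does, set $y$ to zero on all ordinary edges at $u$. Each request loses at most $24\gamma^6$ in expectation.

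*Pair loads.* A request and an edge of $R'$ share weight at most $\gamma^{28-15}$. A request and a vertex share at most $\gamma^{28-2}$. Two vertices share at most $\gamma^{15-2}$. All three are at most $\gamma^{13}$.

Finally, scale each request of load above 1 down to load 1, and divide all weights by $1+2\gamma$. The result is feasible, and every request has expected load $1-O(\gamma)$. ∎

### 4.3 The Algorithm

The last ingredient serves a small number of agents from a large supply.

**Lemma 4.7.** *Suppose each of $k$ agents has a matching in $G[S]$ of weight at least $4k$, with all edge weights at most 1. Then in polynomial time we can give each of them weight at least 1, using vertex-disjoint edges of $G[S]$.*

*Proof.* The agents take turns, each choosing the heaviest available edge of her matching, if there is one. Before an agent's $j$-th turn, fewer than $jk$ edges have been chosen, and they block fewer than $2jk$ of hers. So her $j$-th choice is worth at least her $2jk$-th heaviest edge, where missing edges count as 0. This is at least the average of the following $2k$ edges. Summing over $j$ gives at least $(4k-2k)/(2k)=1$. ∎

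Capping each agent's weights at her $\mathsf{MMS}^{4n}$ and rescaling, we obtain $d(n)\le4n$ for every $n$.

**Algorithm 1: Ordinal MMS Allocation for Heterogeneous Agents**

1. For each agent $i$, compute a target $\tau_i$ and a plan by Lemma 4.2, and normalize her weights. An agent with $\tau_i=0$ makes no requests and is already satisfied.
2. Independently sample each agent's requests by Lemma 4.3. Let $Z$ be the sum of all requests.
3. Call a vertex $v$ *bad* if $Z(v)>1-10\varepsilon+\varepsilon^2$, or if $Z_e>(1-10\varepsilon)\bar x_e+\varepsilon^2$ for some $e\ni v$. Here $\bar x\in\mathcal P$ is $1/n$ times the sum of the points in the agents' plans.
4. Put each vertex in the reserve $S$ independently with probability $\varepsilon$.
5. From each request, remove the edges that meet $S$ or a bad vertex. Drop the request if it loses mass more than $4\varepsilon$. Otherwise rescale it to mass 1.
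6. Serve the remaining requests by Lemma 4.4, with $L=\lfloor(n/(4K))^{1/28}\rfloor$.
7. Run the procedure of Lemma 4.7 for the unsatisfied agents, using their maximum matchings in $G[S]$.
8. If every agent has reached her target, allocate the leftover vertices arbitrarily and stop. Otherwise restart from Step 2.

*Proof of Theorem 4.1.* Any output is correct, because $\tau_i\ge\mathsf{MMS}_i^d$. We show that each attempt succeeds with probability $1-o(1)$.

First we check that Lemma 4.4 applies in Step 6. Each remaining request has loads at most $4K/n\le\gamma^{28}$. Their sum $x'$ avoids bad vertices and is at most $Z/(1-4\varepsilon)$. Therefore
$$x'(v)\le1-\varepsilon,\qquad x'_e\le(1-2\varepsilon)\bar x_e+2\varepsilon^2 .$$
Let $U\subseteq V$ have odd size. If $|U|\ge K$, the first bound gives $x'(E[U])\le(1-\varepsilon)|U|/2\le(|U|-1)/2$. If $|U|<K$, the second gives
$$x'(E[U])\le(1-2\varepsilon+2\varepsilon^2|U|)\frac{|U|-1}2\le\frac{|U|-1}2 .$$
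So $x'\in\mathcal P$.

Next we bound the loss in Step 5. Condition on one agent's list, and let $Z'$ be the sum of the other agents' requests. Put $\beta=2K^3/n\le\varepsilon^2/2$. By Lemma 4.3, $\mathbb EZ'\le(1-10\varepsilon)\bar x$, and each agent contributes at most $\beta$ at any vertex. Independence gives
$$\operatorname{Var}Z'(v)\le\beta,\qquad\sum_{e\ni v}\operatorname{Var}Z'_e\le\beta .$$
If $v$ is bad, one of these variables exceeds its mean by at least $\varepsilon^2/2$. So $v$ is bad with conditional probability at most $8\beta K^4=16K^7/n$.

Consider one of this agent's requests. By Markov's inequality, it loses more than $\varepsilon$ to bad vertices with probability at most $32K^8/n$. Its total load on $S$ has mean $2\varepsilon$ and variance at most $4/n$, so it loses more than $3\varepsilon$ to $S$ with probability at most $4K^2/n$. Thus the request is dropped with conditional probability $O(K^8/n)$.

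The expected total penalty of all requests is $O(nK)$, and $\gamma=O(n^{-0.035})$. Hence the expected penalty of dropped or unserved requests is
$$O\big(nK(K^8/n+\gamma)\big)=O(n^{0.975}).$$
By part 3 of Lemma 4.3, this bounds the expected number $k$ of unsatisfied agents after Step 6. Since $\varepsilon^2n=\Theta(n^{0.98})$, Markov's inequality gives $k\le\varepsilon^2n/8$ with probability $1-o(1)$.

Finally, the edges of the matching in (1) lie in $G[S]$ independently, each with probability $\varepsilon^2$. By the Chernoff bound and a union bound, with probability at least $1-ne^{-\varepsilon^2n/8}$ every agent with a positive target has a matching of weight at least $\varepsilon^2n/2$ in $G[S]$. When both events hold, this weight is at least $4k$. No vertex of $S$ has been used, so Step 7 satisfies all remaining agents. ∎

**Remark.** In an instance with $n$ agents, choose any $n'=n-\lceil18n^{0.99}\rceil$ of them. Then $n'+\lceil18(n')^{0.99}\rceil\le n$. So for large $n$, Theorem 4.1 gives each chosen agent her full $\mathsf{MMS}_i^n$.

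## 5 Conclusion and Future Directions

With matching-induced utilities, some agent may have to receive no fraction of her maximin share, yet for large $n$ all but a vanishing fraction of the agents can receive their whole share. The number of extra parts needed lies between $\Omega(\sqrt n)$ and $O(n^{0.99})$. It is $n^{1/2+o(1)}$ for any fixed number of types greater than one.

The general exponent remains open, and we conjecture that it is also $1/2$. Our lower bound relies on exact shares, so it is natural to ask whether polylogarithmically many extra parts guarantee a constant fraction of the share. It would also be interesting to derandomize Algorithm 1 and to treat unequal entitlements.
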